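\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\dd}{\mbox{\tt-}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nil}{[\,]}

\title{Logic + control:\\ A short verification of the SAT solver of Howe and King}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SAT solver of Howe and King is a Prolog program that relies on delays and
on pruning. Drabent proved that the logic program behind it is correct and
complete with respect to an approximate specification. He also proved that, for
a query made of a CNF formula and the list of its variables, the solver
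terminates, needs no occur-check, does not flounder, and loses no required
answer by pruning. We give a shorter proof of all these statements, for the
same program, specification and model of control. It does without
semi-completeness, the theory of pruned SLD-trees, and the termination theorem
for recurrent programs.

For the same queries, the proof also shows that derivations have linear length
and that each satisfying assignment is computed exactly once. Drabent's general
sufficient condition for non-floundering is reduced to three set inclusions.
\end{abstract}

\section{Introduction}

The aim of this paper is to show that the SAT solver of Howe and King \cite{HK}
can be verified with very little theory. The solver implements watched literals
and unit propagation by means of a delay declaration and two if-then-else
constructs. Both devices can make a program lose answers. Drabent \cite{D18}
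treats the solver as a definite clause program with added control. He proves
that the definite program lies between two specifications, one for completeness
and one for correctness. For the intended queries he proves termination,
occur-check freedom, non-floundering, and completeness of the pruned search
tree. Theorem~\ref{th:main} below collects these results.

That proof checks the rules against each of the two specifications. It then
applies three general theorems: on semi-completeness \cite{D16}, on termination
of recurrent programs \cite{Bezem}, and on completeness of pruned SLD-trees
\cite{D16}. The last one is applied after splitting the program and its
specification into five parts, and showing the tree to be compatible with the
split. Non-floundering is proved by tracing variables through the unifiers of a
derivation.

We use none of these three theorems. Our proof rests on the following
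observations.
\begin{enumerate}
\item Once all its unifiers are applied, a derivation merely replaces heads of
rule instances by their bodies. Termination and non-floundering then follow from
monotonicity of such replacements.
\item In the specification for correctness, each rule but two is an
equivalence, and the remaining two form an equivalence together. So the rules
are checked against one specification only.
\item For the queries of interest, a resolution step either binds no variable of
the query, or binds one to a ground term. So a given solution can be followed
directly down the pruned tree. This one argument gives completeness both with
and without control.
\end{enumerate}

\paragraph{Related work.}
The closest work is \cite{D18}, and we know of no other proof of the whole
result. Its earlier version \cite{D12} justifies one case of pruning only
informally. A simplified fragment of the solver is treated in
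\cite[Examples 19, 20]{D15}, again by the general theorem on pruning. According
to \cite{D21}, the more recent mode-based conditions for omitting the
occur-check do not apply to the solver.

Much of our material comes from \cite{D18}: the form of the program, the
specifications (which already read the auxiliary atoms as clauses), the model of
control, and the condition for non-floundering. So do the observations that
polarities stay ground, and that the second if-then-else tests only instantiated
literals. Correctness is shown, as there, by the method of Clark \cite{Clark}.
Our weight is an adjustment of the level mapping of \cite{D18}, made so that a
head outweighs its whole body. Applying all the unifiers of a derivation at once
is standard, and is familiar from proof trees \cite{Clark,DM}. Following a true
ground instance down a tree is the usual way of proving completeness; it also
underlies the methods of \cite{DM,D16}. What is offered here is a more direct
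route through these ideas.

\paragraph{Preliminaries.}
For the basic notions of logic programming see \cite{Apt}. As in \cite{D18},
program clauses are called \emph{rules}, and ``clause'' refers to the data. A
\emph{list} is a term $[t_1,\ldots,t_n]$ with $n\geq0$. A \emph{specification}
is a set $S$ of ground atoms, and $S\models Q$ means that all the atoms of all
the ground instances of $Q$ are in $S$. We write $\M_P$ for the least Herbrand
model of $P$. A program is \emph{recurrent} if, under some assignment of natural
numbers to ground atoms, the head of each ground rule instance gets a greater
number than each of its body atoms.

An atom is \emph{linear} if no variable occurs in it twice. Two atoms are
\emph{NSTO} (not subject to occur-check) if no run of the Martelli--Montanari
unification algorithm on them fails at the occur-check. A derivation is
\emph{occur-check free} if each selected atom is NSTO with each
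standardized apart rule head having the same predicate symbol.

We rely on three textbook facts \cite{Apt}. First, SLD-resolution is sound.
Second, the choice of mgu's and of rule variants affects the queries and answers
of derivations only up to renaming; so we choose them as convenient. Third, two
variable-disjoint atoms are NSTO if one of them is linear (a special case of
\cite[Lemma 7.5]{Apt}).

\paragraph{Outline of the paper.}
Section~\ref{sec:general} contains two facts about arbitrary programs.
Section~\ref{sec:solver} presents the solver and states the main theorem.
Section~\ref{sec:logic} proves the parts of it that do not involve completeness,
and Section~\ref{sec:control} proves the rest. We close with a few comments.

\section{Derivations and replacements}
\label{sec:general}

A \emph{replacement} takes an instance $H\gets B_1,\ldots,B_k$ of a program
rule, and puts $B_1,\ldots,B_k$ in place of one occurrence of $H$ in a query.
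The other atoms of the query are left unchanged.

\begin{lemma}
\label{lem:replace}
Let $Q_0,\ldots,Q_n$ be an SLD-derivation with mgu's $\theta_1,\ldots,\theta_n$,
and let $\theta=\theta_1\cdots\theta_n$. Then $Q_n$ results from $Q_0\theta$ by
$n$ replacements.
\end{lemma}

\begin{proof}
By the definition of a resolvent, $Q_i$ results from $Q_{i-1}\theta_i$ by one
replacement. This remains so after applying $\theta_{i+1}\cdots\theta_n$ to both
queries.
\end{proof}

The next theorem is the sufficient condition of \cite[Section 4.2]{D18}, in its
full generality.

\begin{theorem}[non-floundering]
\label{th:flounder}
Let $P'$ and $P''$ be programs without a common predicate symbol. Call an atom a
\emph{generator} if its predicate symbol occurs in $P''$, and a \emph{test}
otherwise. Suppose that
\begin{itemize}
\item in each rule of $P'$, all the variables of the body occur in the head,
\item in each rule of $P''$, all the variables of the head occur in the body,
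\item each variable of a query $Q_0$ occurs in a generator of $Q_0$.
\end{itemize}
If $Q_0,\ldots,Q_n$ is an SLD-derivation for $P'\cup P''$ and $Q_n$ contains no
generator, then $Q_n$ is ground. So there is no floundering under a selection
rule that can flounder only on queries consisting of non-ground tests.
\end{theorem}

\begin{proof}
Let $V_t(Q)$ and $V_g(Q)$ be the sets of variables in the tests and in the
generators of $Q$. All three assumptions survive applying a substitution. By
the first two, a replacement adds nothing to $V_t$ and removes nothing from
$V_g$. Hence, with $\theta$ as in Lemma~\ref{lem:replace},
\[
V_t(Q_n)\subseteq V_t(Q_0\theta)\subseteq V_g(Q_0\theta)\subseteq V_g(Q_n)
=\emptyset. \qedhere
\]
\end{proof}

\section{SAT solver -- the program and its specification}
\label{sec:solver}

\paragraph{Representation of formulae.}
Propositional literals $x$ and $\neg x$ are encoded as pairs $\true\dd X$ and
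$\false\dd X$. A clause is a list of such pairs, and a CNF formula is a list of
clauses. An assignment substitutes $\true$ or $\false$ for the variables. It
satisfies a clause iff it turns one of its pairs into the form $t\dd t$.

\paragraph{The logic program.}
From now on $P$ is the following program, called $P_3$ in \cite{D18}.
{\allowdisplaybreaks
\begin{align}
&\pr{sat}(U,L)\gets \pr{sat\_cnf}(U),\ \pr{tflist}(L). \tag{1}\\
&\pr{sat\_cnf}(\nil). \tag{2}\\
&\pr{sat\_cnf}([C|U])\gets \pr{sat\_cl}(C),\ \pr{sat\_cnf}(U). \tag{3}\\
&\pr{tflist}(\nil). \tag{4}\\
&\pr{tflist}([V|L])\gets \pr{tflist}(L),\ \pr{tf}(V). \tag{5}\\
&\pr{sat\_cl}([T\dd V|R])\gets \pr{sat\_cl3}(R,V,T). \tag{6}\\
&\pr{sat\_cl3}(\nil,V,T)\gets V=T. \tag{7}\\
&\pr{sat\_cl3}([T'\dd V'|R],V,T)\gets \pr{sat\_cl5}(V,T,V',T',R). \tag{8}\\
&\pr{sat\_cl5}(V,T,V',T',R)\gets \pr{sat\_cl5a}(V,T,V',T',R). \tag{9}\\
&\pr{sat\_cl5}(V,T,V',T',R)\gets \pr{sat\_cl5a}(V',T',V,T,R). \tag{10}\\
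&\pr{sat\_cl5a}(V,T,V',T',R)\gets V=T. \tag{11}\\
&\pr{sat\_cl5a}(V,T,V',T',R)\gets \pr{sat\_cl3}(R,V',T'). \tag{12}\\
&X=X. \tag{13}\\
&\pr{tf}(\true). \tag{14}\\
&\pr{tf}(\false). \tag{15}
\end{align}
}%
Several predicates keep a clause spread over their arguments. To make the clause
visible we write, for arbitrary terms $c,s$ and pairs $a=p\dd v$, $b=p'\dd v'$,
\[
\begin{array}{l@{\quad\mbox{for}\quad}l@{\qquad}l@{\quad}l}
C_0(c) & \pr{sat\_cl}(c), &
  C_2([a,b|s]) & \mbox{for}\quad \pr{sat\_cl5}(v,p,v',p',s),\\
C_1([a|s]) & \pr{sat\_cl3}(s,v,p), &
  C_3([a,b|s]) & \mbox{for}\quad \pr{sat\_cl5a}(v,p,v',p',s),\\
E(a) & v=p.
\end{array}
\]
Each atom for these five predicates has exactly one such name. The instances of
rules (6)--(12) now read:
\[
\begin{array}{rl@{\qquad\qquad}rl}
(6)& C_0([a|s])\gets C_1([a|s]) &
  (10)& C_2([a,b|s])\gets C_3([b,a|s])\\
(7)& C_1([a])\gets E(a) &
  (11)& C_3([a,b|s])\gets E(a)\\
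(8)& C_1([a,b|s])\gets C_2([a,b|s]) &
  (12)& C_3([a,b|s])\gets C_1([b|s])\\
(9)& C_2([a,b|s])\gets C_3([a,b|s])
\end{array}
\]

\paragraph{Specification.}
Let $L_1$ be the set of ground terms $[t_1,\ldots,t_i|s]$ in which $i>0$ and
$t_i$ has the form $t\dd t$. Let $L_2$ be the set of lists of elements of $L_1$,
and $\pr{TFL}$ the set of lists of the constants $\true,\false$. The
specification for correctness, $S$, consists of the ground atoms
\[
C_k(c),\quad E(t\dd t),\quad \pr{tf}(\true),\quad \pr{tf}(\false),\quad
\pr{sat\_cnf}(u),\quad \pr{tflist}(l),\quad \pr{sat}(u,l)
\]
with $c\in L_1$, $u\in L_2$ and $l\in\pr{TFL}$. The specification for
completeness, $S^0\subseteq S$, is defined in the same way after restricting
$L_1$ to those of its members that are lists of pairs. These are the
specifications $S_3$ and $S_3^0$ of \cite{D18}.

\begin{definition}
A \textbf{value} is a variable or a ground term. A \textbf{literal} is a pair
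$p\dd v$ where $p$ is ground and $v$ is a value. The \textbf{regular} atoms are
\[
C_k(c),\quad E(a),\quad \pr{tf}(v),\quad
\pr{sat\_cnf}(u),\quad \pr{tflist}(l),\quad \pr{sat}(u,l),
\]
where $v$ is a value, $l$ a list of values, $a$ a literal, $c$ a list of
literals, and $u$ a list of lists of literals. A query is regular if all its
atoms are. An \textbf{intended query} is a regular atom $\pr{sat}(u,l)$ in which
each variable of $u$ occurs in $l$.
\end{definition}

Every atom of $S^0$ is regular. The initial queries of \cite{D18}, where $u$ is
a CNF formula and $l$ lists its variables, are intended queries. The ground
instances of such a query that lie in $S$ correspond one-to-one to the
satisfying assignments of $u$.

\paragraph{The control.}
The Prolog program has the declaration \verb|:- block sat_cl5(-,?,-,?,?)|. It
also merges rules (9), (10) into one if-then-else, and rules (11), (12) into
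another. We model this as in \cite[Section 6]{D18}.

\begin{definition}
A $\pr{sat\_cl5}$-atom is \textbf{blocked} if its first and third arguments are
variables. A query is \textbf{floundered} if it is nonempty and all its atoms
are blocked. A \textbf{controlled tree} is built like an SLD-tree for $P$, with
these restrictions.
\begin{itemize}
\item A floundered node is a leaf. In any other nonempty node, an arbitrary atom
that is not blocked is selected.
\item For a selected $\pr{sat\_cl5}$-atom, only rule (9) is used if its first
argument is not a variable, and only rule (10) otherwise.
\item For a selected $\pr{sat\_cl5a}$-atom, only rule (11) is used if its first
two arguments are unifiable, and only rule (12) otherwise.
\end{itemize}
\end{definition}

\begin{theorem}[the solver]
\label{th:main}
\mbox{}
\begin{enumerate}
\item[(a)] $\M_P\subseteq S$, and $S\models Q$ for each computed answer $Q$ of
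$P$.
\item[(b)] No SLD-derivation for an intended query contains a floundered query.
\item[(c)] $P$ is recurrent. If $u$ is a list of $m$ lists with $N$ elements in
total, and $l$ is a list of length $n$, then each SLD-derivation for
$\pr{sat}(u,l)$ has at most $3(m+N)+2n+3$ steps.
\item[(d)] Each SLD-derivation for an intended query is occur-check free.
\item[(e)] $S^0\subseteq\M_P$.
\item[(f)] The answers of a controlled tree for an intended query $Q_0$ are
exactly the ground instances of $Q_0$ that lie in $S$. Each of them is the
answer of exactly one branch.
\end{enumerate}
\end{theorem}

Parts (a)--(d) hold under any selection rule. The branches of a controlled tree
are SLD-derivations, so these parts apply to the program with control too. As
$S^0\subseteq S$, part (f) includes completeness of the pruned trees with
respect to $S^0$.

\section{Properties of the logic program}
\label{sec:logic}

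\subsection{Correctness}

\begin{lemma}
\label{lem:iff}
In a ground instance of any rule other than (11) and (12), the head is in $S$
iff all the body atoms are. For ground atoms, moreover,
\[
C_3([a,b|s])\in S\quad\mbox{iff}\quad
E(a)\in S\ \mbox{ or }\ C_1([b|s])\in S.
\]
\end{lemma}

\begin{proof}
For (1)--(5) and (13)--(15) this restates the definition of $S$. In (6), (8) and
(9) the head and the body hold the same clause. A ground term $[a|s]$ is in
$L_1$ iff $a$ has the form $t\dd t$ or $s\in L_1$. This gives the displayed
equivalence, the one for (7) (as $\nil\notin L_1$) and, applied twice, the one
for (10).
\end{proof}

In particular $S$ is a model of $P$. So $\M_P\subseteq S$, and the rest of part
(a) follows by soundness of SLD-resolution.

\subsection{Non-floundering}

An intended query $\pr{sat}(u,l)$ is not floundered, and its only resolvent is
$\pr{sat\_cnf}(u),\pr{tflist}(l)$. Rule (1) is never used again. Apply
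Theorem~\ref{th:flounder} to this resolvent, with $P'$ consisting of rules (2),
(3), (6)--(13), and $P''$ of rules (4), (5), (14), (15). A floundered query
contains no generator and is not ground, so it cannot be derived. This proves
part (b).

\subsection{Termination}
\label{sec:termination}

Put $|[h|t]|=1+|t|$ and $\|[h|t]\|=1+|h|+\|t\|$, and let both functions be $0$
on all other terms, including variables. Assign natural numbers to atoms by
\[
\begin{array}{l@{\qquad\qquad}l}
w(C_k(c))=3|c|-k, & w(\pr{sat\_cnf}(u))=3\|u\|+1,\\
w(E(a))=1, & w(\pr{tflist}(l))=2|l|+1,\\
w(\pr{tf}(v))=1, & w(\pr{sat}(u,l))=3\|u\|+2|l|+3.
\end{array}
\]
The \emph{weight} $w(Q)$ of a query is the sum of $w$ over its atoms. In any
rule instance the head outweighs the body: by $3$ for rule (3), by at least $2$
for rule (11), and by exactly $1$ for every other rule. Hence $P$ is recurrent,
and each replacement lowers the weight.

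By Lemma~\ref{lem:replace}, a finite derivation for $Q_0$ has at most
$w(Q_0\theta)$ steps, where $\theta$ is the composition of its mgu's. For the
query of part (c), every instance has weight $3(m+N)+2n+3$, which proves (c).
Likewise, a derivation for a ground query $Q_0$ has at most $w(Q_0)$ steps.

\subsection{Regular queries and the occur-check}

\begin{lemma}
\label{lem:step}
Consider a resolution step from a regular query $Q$ with selected atom $A$. The
mgu can be chosen so that the following holds.
\begin{enumerate}
\item[(i)] If one of rules (1)--(12) is used, then $A$ is an instance of its
head. The step is a replacement and binds no variable of $Q$.
\item[(ii)] If one of rules (13)--(15) is used, then $A$, which is $v=p$ or
$\pr{tf}(v)$, is deleted. If $v$ is a variable then it is bound to $p$, $\true$
or $\false$, respectively. No other variable of $Q$ is bound.
\end{enumerate}
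In both cases the resolvent is regular, and all its variables occur in $Q$.
\end{lemma}

\begin{proof}
(i) Wherever one of these heads has a non-variable term, a regular atom has a
list or a literal, and so not a variable. As $A$ unifies with the head, it has
the same function symbols at all these positions. The head is linear, so $A$ is
an instance of it, and the matching substitution is an mgu. By inspection of the
rules, the new atoms are regular and contain only variables of $A$.

(ii) The description of the step is immediate, as $p$ is ground and $v$ is a
variable or ground. Substituting a ground term for a variable preserves
regularity.
\end{proof}

So all the queries derived from an intended query are regular. Every rule head
is linear except for $X=X$, and every regular atom $v=p$ is linear. Thus, of a
selected atom and a head with the same predicate symbol, at least one is linear.
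This proves part (d).

\section{The program with control}
\label{sec:control}

It remains to prove the two completeness statements, (e) and (f). Both come from
one lemma.

\begin{lemma}
\label{lem:follow}
Let $Q_0$ be an intended query or an atom of $S^0$. Let $\sigma$ bind the
variables of $Q_0$ to ground terms so that $Q_0\sigma\in S$. Then each
controlled tree for $Q_0$ has an answer of which $Q_0\sigma$ is an instance.
\end{lemma}

\begin{proof}
Choose the mgu's as in Lemma~\ref{lem:step}. All the nodes are then regular, and
contain only variables of $Q_0$.

Note first that $a$ is ground in every atom $C_3([a,b|s])$ of the tree. This is
clear if $Q_0$ is ground. Otherwise the atom stems from a $C_2$-atom that was
not blocked. One of the first two literals of that atom was therefore ground,
and the choice between (9) and (10) puts a ground one first.

Call a node $Q$ \emph{good} if $S\models Q\sigma$ and all the bindings of
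variables of $Q_0$ on the path to $Q$ agree with $\sigma$. The root is good. We
show that a nonempty good node $Q$ has a good child. The node is not floundered,
by part (b) or because it is ground. So some atom $A$ is selected in it, and
$A\sigma\in S$.

\begin{enumerate}
\item Let $A$ be $v=p$ or $\pr{tf}(v)$. Then $v\sigma$ is $p$ in the first case,
and $\true$ or $\false$ in the second. So one of rules (13)--(15) deletes $A$
and, if $v$ is a variable, binds it to $v\sigma$. This child is good.

\item Let $A$ be $C_3([a,b|s])$, so that $a$ is ground. If $a$ has the form
$t\dd t$, then rule (11) replaces $A$ by $E(a)\in S$. If not, then rule (12)
replaces $A$ by $C_1([b|s])$. In this case $E(a)\notin S$, so
$C_1([b|s])\sigma\in S$ by Lemma~\ref{lem:iff}. Either way the child is good.

\item Any other regular atom, except for $C_0(\nil)\notin S$, is an instance of
the head of one of rules (1)--(10). Rules (9) and (10) have the same head, so
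$Q$ has a child whichever of them the control permits. This child arises by a
replacement, and is good by Lemma~\ref{lem:iff}.
\end{enumerate}

By Section~\ref{sec:termination} the branches are finite. So a path of good
nodes ends in the empty query. Its bindings agree with $\sigma$, hence
$Q_0\sigma$ is an instance of its answer.
\end{proof}

\paragraph{Completeness of the logic program.}
Apply the lemma to an atom $A\in S^0$ and the empty substitution. It gives a
successful derivation for $A$, so $A\in\M_P$ by soundness. This is part (e).

\paragraph{The answers of the final program.}
Let $Q_0\theta$ be an answer of a controlled tree for an intended query
$Q_0=\pr{sat}(u,l)$. By (a), all the ground instances of $l\theta$ are in
$\pr{TFL}$. So $l\theta$ is ground, since a variable in it could be replaced by
$\true\dd\true$. All the variables of $Q_0$ occur in $l$, hence $Q_0\theta$ is a
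ground atom of $S$. Conversely, by Lemma~\ref{lem:follow}, each ground instance
of $Q_0$ in $S$ is an instance of an answer, and thus equal to it.

Finally, no atom is an instance of two of the heads of (1)--(8), and the control
permits just one rule for a $C_2$- or $C_3$-atom. So, by Lemma~\ref{lem:step},
the tree branches only where an atom $\pr{tf}(X)$ is selected, with $X$ a
variable of $Q_0$. The two children bind $X$ to different constants. Distinct
successful branches therefore have distinct answers. This proves (f), and
completes the proof of Theorem~\ref{th:main}.

\paragraph{Remark.}
The original program \cite{HK} uses \texttt{==} instead of \texttt{=} to choose
between (11) and (12). As noted in \cite{D18}, this makes no difference for the
intended queries: the literal tested is ground.

\section{Conclusions}

\paragraph{The proof.}
We have obtained the results of \cite{D18} on the final logic program and on the
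Prolog program from elementary checks on the rules, and one argument along a
branch of the tree. The bound in (c) and the uniqueness in (f) go beyond what is
stated there. The specification $S^0$ enters only through the fact that its
atoms are regular and belong to $S$.

\paragraph{Declarativeness.}
Part (e) is a declarative property, which we derived from a lemma about
computations. This only avoids saying the same thing twice. For a ground root
nothing is blocked or bound, and the path of good nodes is a sequence of ground
replacements. Read backwards, it is a proof of the root from ground instances of
the rules.

\paragraph{Final remarks.}
Apart from Section~\ref{sec:general}, our argument is tailored to one program.
The methods of \cite{D16,D18} have a wider purpose, since they also guide the
construction of programs, and apply when the rules are not equivalences. For
verifying this solver, their generality is not needed.

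\end{document}
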